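# Subsampled Least Squares with Heavy Tails, at the Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least squares estimation in which only a subsample is used to learn the covariance matrix. The *Uluru* algorithm of Dhillon, Lu, Foster and Ungar has error $O(\sigma\sqrt{p\ln(p/\delta)/n})$ if the design is sub-Gaussian, the noise is Gaussian and the subsample has $\sqrt{np}$ rows. We obtain the optimal error $O(\sigma\sqrt{(p+\ln(1/\delta))/n})$ from fourth moments alone, with arbitrary unknown covariance and no linear model. For $\delta\ge e^{-p}$, a subsample of $\tilde O(p+(p\ln(1/\delta))^{2/3})$ rows suffices. The running time is $O(np)$ plus a polynomial in the subsample size. Under the planted sparse vector conjecture, no polynomial time estimator can use polynomially fewer rows. We also give two cheaper variants, which use a larger subsample or a sub-Gaussian design.

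## 1 Introduction

Solving ordinary least squares (OLS) with $n$ observations and $p$ covariates takes $O(np^2)$ floating point operations (FLOPS), nearly all of them spent on the covariance matrix. Dhillon, Lu, Foster and Ungar [1] showed that this matrix can be estimated from a subsample. Their algorithm *Uluru* fits $n_{\rm subs}$ rows and corrects the fit with the rest, in $O(n_{\rm subs}p^2+np)$ FLOPS. For a sub-Gaussian design, Gaussian noise and $n_{\rm subs}\le n/2$, their Theorem 6 bounds its error, with failure probability $\delta$, by

$$C\sigma\sqrt{\ln(p/\delta)}\left(\frac{p}{n_{\rm subs}}+\sqrt{\frac pn}\right).\tag{1}$$

Later work showed that repeated correction permits a much smaller subsample [2, 3, 4]. The light tail assumption has been harder to remove. Write $k=\ln(1/\delta)$. With heavy tails, a few rows can dominate the sample covariance with probability larger than $\delta$. The optimal error $\sigma\sqrt{(p+k)/n}$ is still attainable from $O(p+k)$ rows, but by estimators that take exponential time [5]. Efficient estimators need about $pk$ rows [6], or a covariance that is known or well conditioned [7, 8, 9, 10, 11].

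This paper makes two main contributions:

1. **Optimal error from four moments.** We replace (1) by $C\sigma\sqrt{(p+k)/n}$ and remove the sub-Gaussian design, the Gaussian noise and the linear model. For $k\le p$ the subsample needs $\tilde O(p+(pk)^{2/3})$ rows, whatever the condition number and the signal strength. At $k=p$ this is $\tilde O(p^{4/3})$. The bound of [7] at this confidence level is $\tilde O(p^{3/2})$, and it assumes identity covariance and a sum-of-squares certificate for the eighth moments.

2. **The exponent is the right one.** Under the planted sparse vector conjecture [15], the exponent $2/3$ cannot be lowered by any polynomial time estimator.

Section 2 fixes notation, Section 3 describes the algorithms and Section 4 states their guarantees. Section 5 discusses related work. All proofs are in the Supplementary Material.

## 2 Notation and Preliminaries

The rows $(x_i,y_i)$ are i.i.d. copies of a square integrable pair $(X,Y)\in\mathbb R^p\times\mathbb R$. The matrix $\Sigma=\mathbb E XX^\top$ is invertible and unknown. Put
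$$w_0=\Sigma^{-1}\mathbb E XY,\qquad \epsilon=Y-X^\top w_0,\qquad \|u\|_\Sigma^2=u^\top\Sigma u.$$
The excess mean squared error of an estimate $\hat w$ is $\|\hat w-w_0\|_\Sigma^2$. We assume that, for all $u$,

$$\mathbb E\langle X,u\rangle^4\le L\|u\|_\Sigma^4,\tag{A1}$$

$$\mathbb E\epsilon^2\le\sigma^2,\qquad \mathbb E\,\epsilon^2\langle X,u\rangle^2\le\sigma^2\|u\|_\Sigma^2.\tag{A2}$$

The random design model of [1] satisfies both. Our algorithms know $L$ and $\delta$, but not $\sigma$. The constants $C,c$ depend only on $L$, and $\tilde O$ hides logarithmic factors. We set
$$s=\lceil\log_2(40/\delta)\rceil,\qquad \beta=\frac1{12L},\qquad \alpha_0=\frac1{50\ln 3p},\qquad \eta=\frac{\alpha_0\beta}{6}.$$

### 2.1 Design Matrix and Preconditioning

We precondition a subsample of $N$ rows by reweighting it. For $\omega\in[0,1]^N$ let $M_\omega=\frac1N\sum_i\omega_ix_ix_i^\top$.

**Definition 1.** *The weights $\omega$ are $(s,\alpha)$-spread if $\frac1N\sum_{i\in B}\omega_ix_ix_i^\top\preceq\alpha M_\omega$ for every set $B$ of at most $s$ rows.*

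For $s=1$ this bounds the leverage scores. For larger $s$ we verify it with a semidefinite relaxation.

**Sum-of-squares proofs.** Given polynomial axioms, we write $\vdash P\le Q$ if $Q-P$ is a sum of squares, squares times inequality axioms, and polynomial multiples of equality axioms, all of degree at most an absolute constant. Such proofs may use Cauchy–Schwarz, semidefinite matrix inequalities and multiplication by squares. For a number $t>0$, $\vdash P^2\le t^2$ implies $\vdash P\le t$.

A *pseudo-expectation* $\tilde{\mathbb E}$ is a linear functional with $\tilde{\mathbb E}1=1$ that is nonnegative on all such expressions up to a given degree. We take that degree to be a large absolute constant. Optimizing over pseudo-expectations is then a semidefinite program of polynomial size [23]. As is customary, we treat it as solved exactly. Our certificates have polynomially bounded coefficients, so exponentially small numerical errors do not affect them.

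## 3 Three subsampling algorithms for heavy-tailed regression

Each algorithm uses the subsample to compute a matrix $M$ and an initial estimate $w$. It then corrects $w$ in one pass over the other rows. If a matrix that must be inverted is singular, it returns $0$.

The initial estimate is a *thresholded fit*, as in [17]. Scale row $i$ by $\sqrt{\omega_i}$ to get $(\tilde{\mathbf X},\tilde{\mathbf Y})$, and start from the OLS solution $w$. Then repeat the following $s$ times: let $o$ be $\tilde{\mathbf Y}-\tilde{\mathbf X}w$ with all but its $s$ largest entries in absolute value set to zero, and replace $w$ by the OLS fit of $\tilde{\mathbf Y}-o$ on $\tilde{\mathbf X}$.

**Plain:** Take $N=Cp$ rows with unit weights. Return $M_\omega$ and the thresholded fit.

**Blocks:** Take $J=2s+1$ blocks of $N=\lceil Cp\ln 3p\rceil$ rows. In each block, delete rows one at a time while some row has leverage above $\alpha_0/7$. Let $M_j$ be the resulting matrix $M_\omega$, and let $w_j$ be the thresholded fit with $7$ in place of $s$. Return $M=(\frac1J\sum_jM_j^{-1})^{-1}$, together with the $w_j$ that is the centre of the smallest $M$-ball containing a majority of the fits.

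**Certified:** Take $N=n_{\rm subs}$ rows, starting from unit weights. In the variables $v\in\mathbb R^p$ and $b\in\mathbb R^N$, consider the axioms

$$v^\top M_\omega v\le\beta,\qquad b_i^2=b_i,\qquad \sum_ib_i\le s,\qquad b_i\big(\omega_i\langle x_i,v\rangle^2-\eta N/s\big)\ge0.\tag{2}$$

Find a pseudo-expectation that maximizes $\sum_iq_i$, where $q_i=\tilde{\mathbb E}[b_i\omega_i\langle x_i,v\rangle^2]$. The program is solved in coordinates in which $M_\omega=I$. If $\sum_iq_i>4\eta N$, subtract from $\omega$ the largest multiple of $q$ that keeps it nonnegative, and repeat. Otherwise return $M_\omega$ and the thresholded fit.

All three algorithms finish with Algorithm 1. Its subroutine MEAN is the estimator of Depersin and Lecué [16], stated in Lemma 3.

---

**Input:** $M$, $w$ and at least $n/2$ unused rows

**for** $t=t_0,\dots,1$, where $t_0=\lceil(34/\beta)\ln(n/(p+s))\rceil$:

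1. Read $K_t=C_1t(p+s)$ buckets of $m_t=\lfloor n/(4t^2K_t)\rfloor$ new rows.
2. Let $g_j$ be the average of $x_i(y_i-x_i^\top w)$ over bucket $j$.
3. Set $\hat g=M^{1/2}\,\mathrm{MEAN}(M^{-1/2}g_1,\dots,M^{-1/2}g_{K_t})$.
4. Set $w\leftarrow w+\beta M^{-1}\hat g$.

**return** $\hat w=w$

**Algorithm 1:** The correction stage. Here $C_1$ is a large integer constant.

---

## 4 Theory

We assume $n\ge2n_{\rm subs}$ throughout. Theorem 3 is the main result. Theorems 1 and 2 combine known tools and show what is possible at the cost of *Uluru* itself.

### 4.1 Sub-Gaussian Design

**Theorem 1.** *Assume (A2), $\delta\ge e^{-p}$, and that $\Sigma^{-1/2}X$ is sub-Gaussian. Plain uses $n_{\rm subs}=O(p)$ rows and $O(np)+\tilde O(p^3)$ FLOPS. With failure probability at most $\delta$,*
$$\|\hat w-w_0\|_\Sigma\le C\sigma\sqrt{p/n}.\tag{3}$$
*Here the constants also depend on the sub-Gaussian norm.*

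### 4.2 Heavy-Tailed Design

**Theorem 2.** *Assume (A1), (A2) and $\delta\ge e^{-p}$. Blocks uses $n_{\rm subs}=O(sp\ln3p)$ rows and $O(np)+\tilde O(n_{\rm subs}p^2)$ FLOPS. It satisfies (3) with failure probability at most $\delta$.*

**Theorem 3.** *Assume (A1) and (A2), and let $0<\delta<1$. For sufficiently large constants $C,c$, put*
$$N_0=p+(ps)^{2/3}+p^{1/3}s,\qquad n_{\rm subs}=\lceil CN_0\ln^{c}(2N_0)\rceil.$$
*Certified runs in time $O(np)+n_{\rm subs}^{O(1)}$. With failure probability at most $\delta$,*
$$\|\hat w-w_0\|_\Sigma\le C\sigma\sqrt{\frac{p+\ln(1/\delta)}{n}}.\tag{4}$$

**Remark 1.** *For $k\le p$ the last term of $N_0$ is dominated by the second, so $n_{\rm subs}=\tilde O(p+(pk)^{2/3})$. The proof also gives $\beta\Sigma\preceq M\preceq17\Sigma$.*

### 4.3 Lower Bound

Let $v$ be a uniformly random unit vector in $\mathbb R^d$. In the *planted sparse vector* model we observe $n$ independent rows $z_i=(I-vv^\top)g_i+\xi_iv$. Here $g_i\sim\mathcal N(0,I)$, and $\xi_i$ is $\mathcal N(0,1/\rho)$ with probability $\rho$ and zero otherwise.

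**Conjecture 1** (Mao and Wein [15]). *If $d\le n$ and $\rho d\ge n^{1/2+\Omega(1)}$, no polynomial time algorithm finds a unit vector $\hat v$ with $|\langle\hat v,v\rangle|\to1$ in probability.*

They state the conjecture for the sparse vector $(\xi_i)$. Given such a $\hat v$, the values $\langle z_i,\hat v\rangle$ would estimate that vector consistently, up to sign.

**Theorem 4.** *Assume Conjecture 1. Fix $c_0\ge0$ and exponents $\mu\le1<\nu<\frac23(1+\mu)$. Let $n=\lceil p^\nu\rceil$ and $\ln(1/\delta)=p^\mu$. No polynomial time estimator guarantees $\|\hat w-w_0\|_\Sigma\le p^{c_0}\sigma$, with failure probability at most $\delta$, for all distributions satisfying (A1) and (A2) with $L=4$.*

### 4.4 Discussion

In (1), the error stops depending on the subsample once $n_{\rm subs}$ exceeds $\sqrt{np}$. Our thresholds do not grow with $n$. The confidence term $\ln(1/\delta)$ multiplies $p$ in (1), whereas in (4) it is added to $p$.

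Let $\ln(1/\delta)=p^\mu$ with $\mu\le1$. Since $p$ rows are always necessary, Theorems 3 and 4 show, under Conjecture 1, that efficient estimation at the optimal rate has sample complexity
$$p^{\max\{1,\;2(1+\mu)/3\}+o(1)}.$$

The result has limits. We do not know whether the term $p^{1/3}s$ is needed when $\delta<e^{-p}$. The polynomial in Theorem 3 has high degree, so Blocks is preferable whenever enough rows are available. We do not treat fixed designs, and we report no experiments.

### 4.5 Run Time Complexity

| Method | Design | Rows needed | Running time | Error$/\sigma$ |
|---|---|---|---|---|
| Uluru [1] | sub-Gaussian | $\sqrt{np}$ | $np+n_{\rm subs}p^2$ | $\sqrt{p(k+\ln p)/n}$ |
| [5] | four moments | $p+k$ | exponential | $\sqrt{p/n}$ |
| [6] | more than four moments | $pk$ | polynomial | $\sqrt{pk/n}$ |
| [7], at $k=p$ | $\Sigma=I$, eight certifiable moments | $p^{3/2}$ | polynomial | $\sqrt{p/n}$ |
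| **Plain** | sub-Gaussian | $p$ | $np+p^3$ | $\sqrt{p/n}$ |
| **Blocks** | four moments | $pk$ | $np+n_{\rm subs}p^2$ | $\sqrt{p/n}$ |
| **Certified** | four moments | $p+(pk)^{2/3}$ | $np+n_{\rm subs}^{O(1)}$ | $\sqrt{p/n}$ |

Table 1: Comparison for $1\le k\le p$. For subsampling methods, "rows needed" is $n_{\rm subs}$. Logarithmic factors are omitted from the row counts and running times.

## 5 Related Work

The closest regression result is that of Cherapanamjeri, Hopkins, Kathuria, Raghavendra and Tripuraneni [7], who ask whether their requirement $n\gg p^{3/2}$ can be lowered. Depersin [8] attains the optimal rate when $\Sigma$ is known. The guarantees in [9, 10, 11, 12] deteriorate with the condition number.

Our main technical step, Proposition 1, is closest to the work of Diakonikolas, Hopkins, Pensia and Tiegel [13]. They use Schatten norms to certify sparse singular values of light-tailed random matrices, at essentially the same threshold. Under (A1) the fourth moment tensor is unknown and need not have a good certificate of its own, which is the difficulty here. Hopkins and Tiegel [14] certify general fourth moments using reweighted covariance matrices, and inequality (9) below uses that idea. Their approximation factor corresponds to $s/N\approx p^{-1/2}$. We reach $s/N\approx p^{-1/3}$ with $\tilde O(p^{4/3})$ rows.

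The other ingredients are adapted from earlier work. These are repeated correction [2, 3, 4], robust gradient steps [19], weight filtering [18], hard thresholding [17] and majority selection [6]. Lower bounds for adversarial outliers appear in [12, 13]. Theorem 4 passes from outliers to heavy tails by a change of measure.

## 6 Conclusion

Learning the covariance from a subsample does not require light tails. Four moments suffice for the optimal error at exponentially high confidence, with any covariance matrix. For $\delta\ge e^{-p}$ our subsample size is, conditionally on Conjecture 1, the smallest possible for a polynomial time method, up to a factor $p^{o(1)}$.

---

# Supplementary Material

The first stages commute with linear changes of coordinates. The inputs to MEAN change only by a rotation, which does not affect its guarantee. We therefore take $\Sigma=I$ in the proofs of Theorems 1–3. Norms are Euclidean or spectral unless marked otherwise.

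## A Preliminary Lemmas

**Lemma 1** ([20], Theorem 3.1.1). *Let $A$ be an event of probability at least $1/2$ in a product space. With failure probability at most $4\cdot2^{-m}$, there are two points of $A$ such that fewer than $m$ coordinates of the sample differ from both.*

Taking $A=\{\|\sum_iQ_i\|\le2\mu\}$ gives the following.

**Corollary 1.** *Let $Q_i\succeq0$ be independent with $\mathbb E\|\sum_iQ_i\|\le\mu$. With failure probability at most $4\cdot2^{-s}$, some set $B$ of size at most $s$ has $\|\sum_{i\notin B}Q_i\|\le4\mu$.*

**Lemma 2** (matrix Chernoff, [21], Theorem 5.1.1). *Let $Q_i\succeq0$ be independent $D\times D$ matrices with $\|Q_i\|\le\theta$ and $\sum_i\mathbb EQ_i\preceq V$. Then $\mathbb E\|\sum_iQ_i\|\le2\|V\|+\theta\ln D$. For $u>0$, with failure probability at most $D2^{-6u}$,*
$$\sum_iQ_i\preceq6(V+u\theta I).$$

The second form follows from the usual tail bound after conjugating by $(V+u\theta I)^{-1/2}$.

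**Lemma 3** ([16]). *Given $K\ge p$ i.i.d. vectors in $\mathbb R^p$ with covariance $V$, MEAN runs in time $\tilde O(K^2p)$. With failure probability at most $2e^{-cK}$, it returns a point within $C\|V\|^{1/2}$ of their expectation.*

This is the main theorem of [16], with the sample size, the number of blocks and the confidence parameter all equal to $K$.

**Lemma 4.** *If $N\ge Cp$, then with failure probability at most $e^{-cN}$, every $\omega$ with $\sum_i(1-\omega_i)\le\beta N$ has $M_\omega\succeq\beta I$.*

*Proof.* For unit $u$, the Paley–Zygmund inequality gives $\mathbb P(|\langle X,u\rangle|\ge\frac12)\ge9/(16L)\ge6\beta$. These events are unions of two halfspaces, so they form a class of VC dimension $O(p)$. By uniform convergence, with the stated probability each of them contains at least $5\beta N$ rows. Those rows have total weight at least $4\beta N$. ∎

**Lemma 5.** *For any integer $s\ge1$, the following holds with failure probability at most $9\cdot2^{-s}$, simultaneously for all $(s,\alpha)$-spread weights with $M_\omega\succeq\beta I$.*

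*(a) If $\alpha\le\alpha_0$, then $M_\omega\preceq17I$.*

*(b) If $\alpha\le1/50$, then the thresholded fit satisfies $\|w-w_0\|\le11\sigma/\sqrt\beta$.*

*Proof.* (a) Put $\ell=\ln3p$ and $\bar x_i=x_i\min(1,\sqrt{N/\ell}/\|x_i\|)$. Lemma 2 gives $\mathbb E\|\sum_i\bar x_i\bar x_i^\top\|\le3N$. By Corollary 1, this sum has norm at most $12N$ after at most $s$ rows are removed.

Let $R=\|M_\omega\|$. Definition 1 for single rows gives $\omega_i\|x_i\|^2\le\alpha RN$. Hence $\omega_ix_ix_i^\top\preceq(1+\alpha\ell R)\bar x_i\bar x_i^\top$. Applying Definition 1 to the removed rows,
$$R\le\alpha R+12(1+\alpha\ell R)\le0.26R+12.$$

(b) Let $\tilde\epsilon$ be the scaled noise vector. By Corollary 1, $\tilde\epsilon=\epsilon'+\epsilon''$, where $\epsilon'$ has at most $s$ nonzero entries and $\|\epsilon''\|\le2\sigma\sqrt N$. By Markov's inequality, $\|\tilde\epsilon\|\le2^{s/2}\sigma\sqrt N$ with failure probability at most $2^{-s}$. Both events concern the unscaled noise, so they do not depend on $\omega$.

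Put $h=\tilde{\mathbf X}(w_0-w)$, so that the residual is $r=\tilde\epsilon+h$. Let $U$ be the union of the supports of $o$ and $\epsilon'$. Since $o$ is a best $s$-sparse approximation of $r_U$,
$$\|o-\epsilon'\|\le2\|r_U-\epsilon'\|\le2\|\epsilon''\|+2\sqrt{2\alpha}\,\|h\|.$$
The next value of $h$ is an orthogonal projection of $o-\tilde\epsilon$, so its norm is at most $3\|\epsilon''\|+0.4\|h\|$. Initially $\|h\|\le\|\tilde\epsilon\|$. After $s$ steps, $\|h\|\le11\sigma\sqrt N$. Finally, $\|h\|^2\ge\beta N\|w-w_0\|^2$. ∎

**Lemma 6.** *Suppose $\beta I\preceq M\preceq34I$, $\|w-w_0\|\le C\sigma$ and $n\ge C'(p+s)$, with $C'$ large. Then Algorithm 1 satisfies (4) with failure probability at most $\delta/2$. It uses $O(np)+\tilde O((p+s)^2p)$ FLOPS.*

*Proof.* It reads at most $\sum_tn/(4t^2)<n/2$ rows. Condition on the past and put $\Delta=w_0-w$. The vector $X(Y-X^\top w)$ has mean $\Delta$. By (A1) and (A2), its covariance is at most $(2\sigma^2+2L\|\Delta\|^2)I$. Lemma 3 gives
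$$\|\hat g-\Delta\|\le C(\sigma+\|\Delta\|)/\sqrt{m_t}.$$
For large $C_1$, the failure probabilities of all rounds sum to at most $\delta/2$.

The new error is $(I-\beta M^{-1})\Delta-\beta M^{-1}(\hat g-\Delta)$. Its norm is at most $(1-\beta/34)\|\Delta\|+\|\hat g-\Delta\|$. Since $t_0$ is logarithmic in $n/(p+s)$, a large $C'$ makes every $m_t$ exceed any given constant. The new error is then at most
$$(1-\beta/68)\|\Delta\|+C\sigma t^{3/2}\sqrt{(p+s)/n}.$$
Unrolling this recursion proves (4), because $\sum_t(1-\beta/68)^{t-1}t^{3/2}<\infty$ and $(1-\beta/68)^{t_0}\le\sqrt{(p+s)/n}$. Each row costs $O(p)$ FLOPS, and Lemma 3 bounds the remaining work. ∎

## B A Certificate from Four Moments

Let $N=n_{\rm subs}$ be as in Theorem 3. Put $\lambda=N/s$, $\zeta=N_0/N\le1$ and $\gamma=\beta/6$. The definition of $N_0$ gives

$$p\le\zeta N,\qquad p^2\le\zeta N\lambda^2,\qquad p\le\zeta\lambda^3.\tag{5}$$

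In this section, $\lesssim$ hides a constant times a fixed power of $\ln N$. Neither depends on the constants chosen in Theorem 3. For matrices it refers to the semidefinite order. Note that $1/\eta\lesssim1$.

**Proposition 1.** *With probability at least $1/2$, there is a set $G$ of at least $(1-\gamma)N$ rows for which the axioms*

$$\|v\|^2\le1,\qquad b_i^2=b_i,\qquad \sum_{i\in G}b_i\le s,\qquad b_i(\langle x_i,v\rangle^2-\eta\lambda)\ge0\quad(i\in G)\tag{6}$$

*give $\vdash\sum_{i\in G}b_i\langle x_i,v\rangle^2\le\eta N$.*

The proof bounds this sum by a sum over four-cycles of rows. We first remove the large eigenvalues of the fourth moment tensor. The four-cycle sum can then be compared with a population version, and the last axiom in (6) controls that version.

### B.1 Splitting the Fourth Moment Tensor

Let $\varrho^2=50p/\gamma$ and $z_i=x_i\mathbf 1\{\|x_i\|\le\varrho\}$. Write $z,z'$ for independent copies of $z_1$.

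By (A1) and Minkowski's inequality, $\mathbb E(z^\top Qz)^2\le L(\operatorname{tr}Q)^2$ for $Q\succeq0$. Applying this to one argument at a time shows that every $r$-linear form $A$ satisfies

$$\mathbb E\,A(z_1,\dots,z_r)^4\le L^r\|A\|_F^4.\tag{7}$$

Let $T(u_1,\dots,u_4)=\mathbb E\prod_a\langle z,u_a\rangle$. Then
$$|T(u_1,\dots,u_4)|\le L\prod_a\|u_a\|,\qquad \|T\|_F^2=\mathbb E\langle z,z'\rangle^4\lesssim p^2.$$
We also regard $T$ as the operator $\mathsf T=\mathbb E(z\otimes z)(z\otimes z)^\top$ on $p\times p$ matrices. Let $\Pi$ project onto its eigenspaces with eigenvalue above $\lambda^2$, and set
$$\Phi(z)=\Pi(zz^\top),\qquad \Psi(z)=zz^\top-\Phi(z),\qquad \mathsf T_0=(I-\Pi)\mathsf T.$$
Both $\Phi(z)$ and $\Psi(z)$ are symmetric, and $\|\Psi(z)\|_F\lesssim p$. The second moment operator of $\Psi(z)$ is $\mathsf T_0$. It satisfies $\mathsf T_0\preceq\mathsf T$ and $\mathsf T_0\preceq\lambda^2I$.

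**Lemma 7.** $\mathbb E\|\Phi(z)\|^2\lesssim\zeta^2\lambda^2$.

*Proof.* Let $(\mu_a,E_a)_{a\le r}$ be the orthonormal eigenpairs in the range of $\Pi$. Then $r\le\|T\|_F^2/\lambda^4\lesssim\zeta^2\lambda^2$ by (5). For unit $u$, Cauchy–Schwarz gives
$$(u^\top\Phi(z)u)^2\le\Big(\sum_a\frac{\langle E_a,zz^\top\rangle^2}{\mu_a}\Big)\Big(\sum_a\mu_a\langle E_a,uu^\top\rangle^2\Big).$$
The second factor is at most $T(u,u,u,u)\le L$. The first does not depend on $u$ and has expectation $r$. ∎

### B.2 The Good Rows

**Lemma 8.** *With failure probability at most $1/N$, every vector $A\ge0$ satisfies*
$$\Big\|\sum_iA_iz_iz_i^\top\Big\|\lesssim\sqrt N\|A\|_2+p\|A\|_\infty.$$

*Proof.* For unit $v$ and dyadic $t\in[1,\varrho]$, let $S=\{i:|\langle z_i,v\rangle|>t\}$. We show that $|S|\lesssim N/t^4+p/t^2$ for all $v$ and $t$, by the classical perceptron compression argument.

Flip signs so that $\langle z_i,v\rangle>t$ on $S$. Start from $u=0$. While some $i\in S$ has $\langle z_i,u\rangle<\varrho^2$, add $z_i$ to $u$. After $m$ additions, $mt\le\|u\|\le\varrho\sqrt{3m}$. The process therefore stops within $m_*=3\varrho^2/t^2$ additions, with $\|u\|\le3\varrho^2/t$. At that point $\langle z_i,u\rangle\ge t\|u\|/3$ for all $i\in S$.

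There are at most $(2N+1)^{m_*}$ possible lists of signed summands. For a fixed list with $u\ne0$, each row outside it independently satisfies $|\langle z_i,u\rangle|\ge t\|u\|/3$ with probability at most $81L/t^4$. The scalar Chernoff bound and a union bound give $|S|\le C(N/t^4+m_*\ln N)$ for all $v$ and $t$.

Now $\sum_{i\in S}A_i\le\min(\sqrt{|S|}\,\|A\|_2,\,|S|\,\|A\|_\infty)\lesssim(\sqrt N\|A\|_2+p\|A\|_\infty)/t^2$. To finish, sum the inequality $\langle z_i,v\rangle^2\le1+\sum_t4t^2\mathbf 1\{|\langle z_i,v\rangle|>t\}$ against $A_i$. ∎

For an ordered pair $e=(i,i')$ of distinct rows, define
$$F_z(e)=z_i^\top\Psi(z)z_{i'},\qquad \psi_e=\mathsf T_0^{1/2}(z_i\otimes z_{i'}).$$
Thus $\mathbb E_zF_z(e)F_z(e')=\langle\psi_e,\psi_{e'}\rangle$. We write $F_j,\Phi_j,\Psi_j$ when $z=z_j$.

**Lemma 9.** *With probability at least $0.9$, all but $\gamma N$ rows $j$ satisfy the following conditions. The sums run over pairs $e=(i,i')$ that do not contain $j$.*

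- *(G1) $z_j=x_j$ and $\|\Phi_j\|\lesssim\zeta\lambda$.*
- *(G2) $\sum_eF_j(e)^4\lesssim N^2p^4$.*
- *(G3) $\|\sum_eF_j(e)^2\psi_e\psi_e^\top\|\lesssim N^2p^2\lambda^2$.*
- *(G4) $\sum_eT(z_j,z_j,z_i,z_{i'})^4\lesssim N^2p^6$.*

*Proof.* We have $\mathbb P(z_j\ne x_j)\le\gamma/50$. It suffices to prove the four bounds in expectation. After enlarging the hidden constants, each then fails with probability at most $\gamma/50$, and Markov's inequality bounds the number of failing rows.

Lemma 7 gives the bound in (G1), and (7) gives (G2). The matrix $T(z_j,z_j,\cdot,\cdot)$ has norm $\lesssim p$, hence squared Frobenius norm $\lesssim p^3$. So (7) also gives (G4).

For (G3), fix $\Psi=\Psi_j$ and define the symmetric kernel
$$H(z,z')=(z^\top\Psi z')^2\,\psi\psi^\top,\qquad \psi=\mathsf T_0^{1/2}(z\otimes z').$$
Let $H_1(z)=\mathbb E_{z'}H(z,z')$. We need three estimates.

First, (7) gives $\mathbb E(z^\top\Psi z')^2(z^\top Bz')^2\le L^2\|\Psi\|_F^2\|B\|_F^2$ for any matrix $B$. Since $\mathsf T_0\preceq\lambda^2I$, we get $\|\mathbb EH\|\lesssim p^2\lambda^2$.

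Second, $\|\psi\|^2\le T(z,z',z,z')\lesssim p^2$. With (7), this gives $\mathbb E\|H\|_F^2\lesssim p^8$.

Third, $\mathbb E_{z'}\langle\Psi z,z'\rangle^2z'z'^\top\preceq L\|\Psi z\|^2I\lesssim p^3I$. Also $\|\mathsf T_0^{1/2}(z\otimes u)\|^2\le T(z,u,z,u)\lesssim p$ for unit $u$. Together these give $\|H_1(z)\|\lesssim p^4$.

Write $H=H_1(z)+H_1(z')-\mathbb EH+H_2$. The terms $H_2$ for different unordered pairs are orthogonal in $L_2$, so $\mathbb E\|\sum_eH_2\|_F\lesssim Np^4$. Lemma 2 gives $\mathbb E\|\sum_{i\ne j}H_1(z_i)\|\lesssim Np^2\lambda^2+p^4$. Therefore
$$\mathbb E\Big\|\sum_eH\Big\|\lesssim N^2p^2\lambda^2+Np^4\lesssim N^2p^2\lambda^2,$$
where the last step uses (5). ∎

From now on, $G$ is the set of rows that satisfy (G1)–(G4).

### B.3 Four-Cycles

Fix a partition $I_1,\dots,I_4$ of the rows, and condition on the rows in $I_1\cup I_2$. Vectors and matrices in this subsection are indexed by $e\in I_1\times I_2$, and $\circ$ is the entrywise product. We use the Schur product theorem freely.

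Call a point $z$ *light* if (G2) and (G3) hold with $z$ in place of $z_j$ and with the sums restricted to $I_1\times I_2$. Every row of $G\cap(I_3\cup I_4)$ is light. Put
$$\tilde F_z=F_z\mathbf 1\{z\text{ light}\},\qquad \Gamma_a=\sum_{j\in I_a}\tilde F_j\tilde F_j^\top\quad(a=3,4).$$
Let $\bar\Gamma$ have entry $T(z_i,z_{i'},z_m,z_{m'})$ in position $((i,i'),(m,m'))$.

**Lemma 10.** *Let $\theta=N^3p^2\lambda^2$. With failure probability at most $N^{-20}$,*
$$\Gamma_3\circ\Gamma_4\lesssim N^2\,\bar\Gamma\circ\bar\Gamma+\theta I.\tag{8}$$

*Proof.* Let $\Gamma=(\langle\psi_e,\psi_{e'}\rangle)$ and $D_z=\operatorname{diag}(\tilde F_z)$. Then $\mathbb E\tilde F_z\tilde F_z^\top\preceq\Gamma\preceq\bar\Gamma$. Lightness gives
$$\|D_z\Gamma D_z\|\lesssim\theta/N,\qquad \|\tilde F_z\circ\tilde F_{z'}\|^2\le\|\tilde F_z\|_4^2\|\tilde F_{z'}\|_4^2\lesssim N^2p^4\le\theta.$$
We apply Lemma 2 three times, with $u=C\ln N$.

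(i) Fix $j\in I_3$ and condition on $z_j$. The matrix $D_j\Gamma_4D_j$ is a sum over $j'\in I_4$ of independent rank one terms of norm $\lesssim\theta$. Its mean is at most $ND_j\Gamma D_j$. By a union bound, $\|D_j\Gamma_4D_j\|\lesssim\theta$ for every $j\in I_3$.

(ii) Condition on the rows in $I_4$. We have $\Gamma_3\circ\Gamma_4=\sum_{j\in I_3}D_j\Gamma_4D_j$. Replace each term by zero if it exceeds the bound in (i). The truncated terms are independent, their total mean is at most $N\,\Gamma\circ\Gamma_4$, and on the event in (i) no term has changed. Hence $\Gamma_3\circ\Gamma_4\lesssim N\,\Gamma\circ\Gamma_4+\theta I$.

(iii) Finally, $\Gamma\circ\Gamma_4=\sum_{j\in I_4}D_j\Gamma D_j\lesssim N\,\Gamma\circ\Gamma+(\theta/N)I$.

Combine (ii) and (iii), and use $\Gamma\circ\Gamma\preceq\bar\Gamma\circ\bar\Gamma$. ∎

### B.4 Proof of Proposition 1

By (7) and Markov's inequality, with probability at least $0.9$,
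$$\sum_{i,i',m,m'\text{ distinct}}T(z_i,z_{i'},z_m,z_{m'})^4\lesssim N^4p^4.\tag{G5}$$
By Lemma 10 and Markov's inequality, with failure probability at most $N^{-10}$, (8) holds for all but an $N^{-10}$ fraction of the $4^N$ partitions. These two events and those of Lemmas 8 and 9 hold together with probability at least $1/2$.

We assume them and set $b_i=0$ outside $G$. Every inequality in $b$ and $v$ below is a sum-of-squares consequence of (6). For $e=(i,i')$ write $f_e=b_ib_{i'}$, so that $\sum_ef_e^2\le s^2$.

**Step 1: fixed arrays.** Let $A\ge0$ be a nonzero numerical vector. The axioms give $\eta\lambda b_i\le\langle z_i,v\rangle^2$. For $t>0$ we have $A_i\le\min(A_i,t)+A_i^2/t$. Lemma 8 therefore yields
$$\sum_ib_iA_i\lesssim\frac{\sqrt N\|A\|_2+pt}{\lambda}+\frac{\|A\|_2^2}{t}.$$
Take $t=\|A\|_2\sqrt{\lambda/p}$. The right side is then $\lesssim\kappa\|A\|_2$, where $\kappa^2=N/\lambda^2+p/\lambda$.

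A product of the $b_i$ equals its own square, so we may apply this bound to one index at a time. For a nonnegative numerical array with $r\le4$ indices, we get

$$\sum b_{i_1}\cdots b_{i_r}A_{i_1\dots i_r}\lesssim\kappa^r\|A\|_2.\tag{9}$$

By (5), $p\kappa^2\le2\zeta N\lambda$.

**Step 2: the population term.** Fix a partition and restrict $f$ to $I_1\times I_2$. Then
$$f^\top(\bar\Gamma\circ\bar\Gamma)f=\sum_{i,m\in I_1}\ \sum_{i',m'\in I_2}b_ib_{i'}b_mb_{m'}\,T(z_i,z_{i'},z_m,z_{m'})^2.$$
We split the terms into three classes.

- Terms with four distinct indices contribute $\lesssim\kappa^4N^2p^2$, by (9) and (G5).
- Terms with exactly one of $i=m$ and $i'=m'$ contribute $\lesssim s\kappa^2Np^3$. To see this, fix the repeated index and use (9) and (G4).
- Terms with both coincidences contribute $\lesssim s^2p^4$.

By (5), each contribution is $\lesssim\zeta^2N^4\lambda^2$.

**Step 3: four-cycles.** Define
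$$Y_e=\sum_{j\notin e}b_jF_j(e),\qquad Z=\sum_ef_eY_e^2,$$
where $e$ now runs over all ordered pairs of distinct rows. We claim that

$$Z\lesssim\zeta^{1/2}N^4.\tag{10}$$

Expand $Y_e^2$ as a sum over $j,j'$. By Cauchy–Schwarz and (G2), the terms with $j=j'$ contribute $\lesssim s^2Np^2\le\zeta N^4$.

The remaining terms have four distinct indices. Their sum is $4^4$ times the average, over all partitions, of
$$Z_I=\sum_{j\in I_3,\,j'\in I_4}b_jb_{j'}\langle\tilde F_j\circ\tilde F_{j'},f\rangle.$$
For a partition that satisfies (8), Cauchy–Schwarz and Step 2 give
$$Z_I^2\le s^2f^\top(\Gamma_3\circ\Gamma_4)f\lesssim s^2\big(\zeta^2N^6\lambda^2+\theta s^2\big)\lesssim\zeta N^8.$$
For the other partitions, $|F_j(e)|\lesssim p^2$ gives $Z_I\lesssim N^8$. They contribute $\lesssim N^{-2}$ to the average. This proves (10).

**Step 4: conclusion.** Put
$$a_i=b_i\langle z_i,v\rangle,\qquad \Theta=\sum_ia_i^2,\qquad u=\sum_ia_iz_i,\qquad u_j=u-a_jz_j.$$
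We must bound $\Theta$. Lemma 8 gives $\sum_iz_iz_i^\top\lesssim NI$. Hence $\Theta\lesssim N$ and $\|u_j\|^2\lesssim N^2$. Since $\Theta=\langle u,v\rangle$,
$$\Theta^4\le\|u\|^4=\Big(\sum_ja_jb_j\langle z_j,u\rangle\Big)^2\lesssim N\sum_jb_j\langle z_j,u\rangle^2\lesssim N\sum_jb_j\langle z_j,u_j\rangle^2+N^2p^2.$$
Using $z_jz_j^\top=\Phi_j+\Psi_j$, we write
$$\sum_jb_j\langle z_j,u_j\rangle^2=\sum_jb_j\,u_j^\top\Phi_ju_j+\sum_ia_i^2\sum_{j\ne i}b_j\,z_i^\top\Psi_jz_i+\sum_{e=(i,i')}a_ia_{i'}Y_e.$$

By (G1), the first term is $\lesssim s\zeta\lambda N^2=\zeta N^3$.

In the second term, the inner sum is at most $\sum_j\langle z_j,z_i\rangle^2+\|z_i\|^2\sum_jb_j\|\Phi_j\|\lesssim Np$. That term is therefore $\lesssim N^2p\le\zeta N^3$.

Since $a_ia_{i'}=a_ia_{i'}f_e$, the square of the third term is at most $\Theta^2Z$. By (10), that term is $\lesssim\zeta^{1/4}N^3$.

We conclude that $\vdash\Theta\lesssim\zeta^{1/16}N$. For large enough constants in Theorem 3, the right side, including its hidden factors, is at most $\eta N$. ∎

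## C Proofs of the Theorems

By Lemma 6, for Theorems 1–3 it suffices to show that, with failure probability at most $\delta/2$, the first stage returns

$$\beta I\preceq M\preceq34I,\qquad \|w-w_0\|\le C\sigma.\tag{11}$$

Note that $9\cdot2^{-s}\le\delta/4$. When $\delta\ge e^{-p}$, we have $s\le8p$, and (4) reduces to (3).

### C.1 Proof of Theorem 1

A sub-Gaussian design satisfies (A1), so Lemma 4 gives $M\succeq\beta I$. By Theorem 5.39 of [22], a matrix of $m$ independent isotropic sub-Gaussian rows has norm at most $\sqrt m+C\sqrt p+t$, with failure probability at most $2e^{-ct^2}$. Taking $m=N$ and $t=\sqrt N$ gives $M\preceq17I$.

Now take $m=s$ and $t^2=\beta N/450$, and use a union bound over the at most $(eN/s)^s$ sets of $s$ rows. If $N/p$ is a large enough constant, the unit weights are $(s,1/50)$-spread, and all these events fail with total probability at most $\delta/4$. Lemma 5(b) gives (11).

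The first stage needs one factorization and $s$ refits, which cost $O(Np^2+sNp)=O(p^3)$. ∎

### C.2 Proof of Theorem 2

With failure probability at most $2Je^{-cN}\le\delta/4$, every block satisfies Lemma 4 and has at most $\beta N$ rows with $\|x_i\|^2>2p/\beta$. As long as only such rows have been deleted, $M_\omega\succeq\beta I$. Every other row then has leverage at most $2p/(\beta^2N)\le\alpha_0/7$, so it is never deleted. Thus $M_j\succeq\beta I$ in every block, and the final weights are $(7,\alpha_0)$-spread.

The event of Lemma 5 with $s=7$ holds independently in each block, with probability at least $1-9/128$. By Hoeffding's inequality, it holds in a majority of the blocks with failure probability at most $2^{-s}$. Then
$$I/34\preceq\frac1J\sum_jM_j^{-1}\preceq I/\beta.$$
A majority of the $w_j$ lie within $M$-distance $r=C\sigma$ of $w_0$. The selected ball has radius at most $2r$ and contains one of them. Its centre is therefore within $3r$ of $w_0$, which gives (11).

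A rank one update refreshes all leverages in a block in $O(Np)$ FLOPS. The first stage costs $O(JN^2p)=\tilde O(n_{\rm subs}p^2)$. ∎

### C.3 Proof of Theorem 3

We first raise the probability in Proposition 1. Apply Lemma 1 to its event, with $m=\lceil\gamma N\rceil$. Apart from at most $\gamma N$ rows, the sample agrees row by row with one of two samples that satisfy the proposition.

A certificate for a set of rows also certifies each subset, by substituting $b_i=0$ elsewhere. Adding the two certificates gives a set $G$ of actual rows, with $|G^c|\le3\gamma N=\beta N/2$, for which (6) implies

$$\vdash\sum_{i\in G}b_i\langle x_i,v\rangle^2\le2\eta N.\tag{12}$$

This event and that of Lemma 4 fail with total probability at most $4\cdot2^{-\gamma N}+e^{-cN}\le\delta/4$.

We claim that the total weight removed from $G$ never exceeds the total weight removed from $G^c$. Suppose this holds before an update. Then at most $2|G^c|\le\beta N$ weight has been removed, so $M_\omega\succeq\beta I$. Since also $\omega_i\le1$, the axioms (2) imply (6). By (12), $\sum_{i\in G}q_i\le2\eta N$. An update takes place only if $\sum_iq_i>4\eta N$, so it removes more weight from $G^c$ than from $G$. This proves the claim, and hence $M_\omega\succeq\beta I$ throughout.

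Each update sets one more weight to zero, so at most $N+1$ semidefinite programs are solved. Consider the final weights, a real vector $v$ with $v^\top M_\omega v=\beta$, and a set $B$ of at most $s$ rows. Let $b$ be the indicator of those $i\in B$ with $\omega_i\langle x_i,v\rangle^2\ge\eta N/s$. Then $(v,b)$ satisfies (2), so
$$\sum_{i\in B}\omega_i\langle x_i,v\rangle^2\le4\eta N+\eta N\le\alpha_0N\,v^\top M_\omega v.$$
The final weights are thus $(s,\alpha_0)$-spread, and Lemma 5 gives (11). The first stage takes time $N^{O(1)}$, and the cost in Lemma 6 is $O(np)+N^{O(1)}$. ∎

### C.4 Proof of Theorem 4

Suppose such an estimator exists. Let $d=p+1$ and $\rho=p^{-\vartheta}$, where $\nu-\mu<\vartheta<1-\nu/2$. This interval is nonempty because $\nu<\frac23(1+\mu)$. Then $\rho d\ge n^{1/2+\Omega(1)}$, so Conjecture 1 applies. Also $\rho n\ln p=o(\ln(1/\delta))$.

Given a planted instance, add independent $\mathcal N(0,\tau^2I)$ noise to each row, with $\tau=d^{-c_0-2}$. Treat the first $p$ coordinates as $X$ and the last as $Y$. Run the estimator, and output $h/\|h\|$, where $h=(-\hat w,1)$.

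Condition on $v$. We may assume $|v_d|\ge1/d$, which has probability $1-o(1)$. The rows have law $(1-\rho)P_0+\rho P_1$, where
$$P_0=\mathcal N(0,S),\qquad P_1=\mathcal N(0,S+vv^\top/\rho),\qquad S=I-vv^\top+\tau^2I.$$
We compare it with $P_*=(1-\rho_*)P_0+\rho_*P_1$, where $\rho_*=\rho^2\tau^4/12$.

In every direction, the variance under $P_1$ is between $1$ and $2/(\rho\tau^2)$ times the variance under $P_0$. So every linear function has kurtosis at most $4$ under $P_*$. This gives (A1) with $L=4$. It also gives $\mathbb E\epsilon^2\langle X,u\rangle^2\le4\,\mathbb E\epsilon^2\,\|u\|_\Sigma^2$. Since $w_0$ minimizes the risk,
$$\mathbb E\epsilon^2\le\mathbb E\langle z,v/v_d\rangle^2\le2\tau^2d^2.$$
Hence (A2) holds with $\sigma=3\tau d$.

Under $P_*$, with failure probability at most $\delta$, we therefore have
$$\|(I-vv^\top)h\|^2\le\mathbb E_z\langle z,h\rangle^2=\mathbb E\epsilon^2+\|\hat w-w_0\|_\Sigma^2\le18/d^2.$$
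Since $\|h\|\ge1$, on this event the output has correlation $1-o(1)$ with $\pm v$.

Finally, label each row by its mixture component. Under the actual law, at most $2\rho n$ rows come from $P_1$, with probability $1-o(1)$. For such labels, the likelihood ratio of the actual law to $P_*^{\otimes n}$ is at most
$$(\rho/\rho_*)^{2\rho n}=e^{O(\rho n\ln p)}.$$
The algorithm therefore fails on the planted instance with probability at most $o(1)+\delta e^{O(\rho n\ln p)}=o(1)$. This contradicts Conjecture 1. ∎
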